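\documentclass{elsarticle}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{On exact structured condition numbers of rational matrix functions and their sharp lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a simple finite eigenvalue of a rational matrix function whose $N$ coefficient matrices are perturbed while its scalar weights, assumed finite at the eigenvalue, stay fixed. We determine its structured condition number exactly for the Hermitian, skew-Hermitian, $*$-even, $*$-odd, $*$-palindromic and T-palindromic structures, for which Kalita, Prajapati and Sharma gave bounds. When each coefficient perturbation is bounded in the spectral norm, we also find the best lower bound for the ratio of the structured to the unstructured condition number. For the first four structures it is
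\[
\gamma_N(t)=\frac1N\sum_{k=1}^N\Big(1-t^2\cos^2\frac{(2k-1)\pi}{2N}\Big)^{1/2},
\]
where $t=|y^*x|$ for unit right and left eigenvectors $x,y$. It is attained whenever $(N,t)\ne(2,1)$, and we characterize equality. For $*$-palindromic functions with $m$ rational terms the bound is $\gamma_{m+1}(t)$. For these five structures the best universal constant is therefore $2/\pi$, and the previously stated constant $1/\sqrt2$ is not valid in general.
\end{abstract}

\begin{keyword}
rational matrix function, matrix polynomial, structured condition number, sharp bound.\\
\textbf{AMS subject classification.} 15A18, 15A22, 15A60, 65F35
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper concerns the sensitivity of a simple eigenvalue of the rational eigenvalue problem (REP) $G(z)x=0$, in which the $n\times n$ rational matrix function (RMF) is given as
\begin{equation}\label{G}
G(z)=\sum_{k=0}^d z^kA_k+\sum_{j=1}^m w_j(z)E_j=\sum_{l=0}^{N-1}f_l(z)C_l,\qquad N=d+m+1 .
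\end{equation}
The weights $w_j$ are scalar rational functions, and $m=0$ gives a matrix polynomial. The last expression numbers the terms consecutively, so that $(f_l)=(1,z,\dots,z^d,w_1,\dots,w_m)$ and $(C_l)=(A_0,\dots,A_d,E_1,\dots,E_m)$. We ask for the exact condition number under perturbations that respect a symmetry of the coefficients, and for how far it can fall below the unstructured one.

REPs occur in structural dynamics, fluid--solid interaction and electronic structure calculations, and their coefficients usually inherit a symmetry from the model \cite{NLEVP,MV}. The following problem is typical.

\begin{example}\label{ex:visco}
Vibrations of a viscoelastically damped structure lead to
\[
\Big(z^2M+K-\sum_{j=1}^m\frac{1}{1+b_jz}K_j\Big)x=0
\]
with real symmetric matrices and real $b_j$; see \cite{MV}. This RMF is Hermitian, and its oscillatory modes correspond to nonreal eigenvalues.
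\end{example}

We treat the ten structures of \cite{KPS,PS}. Each has the form
\begin{equation}\label{S}
\bS=\{(C_0,\dots,C_{N-1})\in(\C^{n,n})^N:\ C_l=\varepsilon_lC_{l'}^\star\ \text{ for all } l\},
\end{equation}
where $\star\in\{T,*\}$, the map $l\mapsto l'$ is an involution fixing every $l>d$, and $\varepsilon_l=\varepsilon_{l'}=\pm1$. Table~\ref{tab} lists these data.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|l|}\hline
Structure & $\star$ & $k'$ & $\varepsilon_k$ & $\varepsilon_{d+j}$ & Condition on $w_j$\\ \hline
symmetric & $T$ & $k$ & $1$ & $1$ & none\\
skew-symmetric & $T$ & $k$ & $-1$ & $-1$ & none\\
T-even & $T$ & $k$ & $(-1)^k$ & $\delta_j$ & $w_j(-z)=\delta_jw_j(z)$\\
T-odd & $T$ & $k$ & $(-1)^{k+1}$ & $-\delta_j$ & $w_j(-z)=\delta_jw_j(z)$\\ \hline
Hermitian & $*$ & $k$ & $1$ & $1$ & $\overline{w_j(z)}=w_j(\bar z)$\\
skew-Hermitian & $*$ & $k$ & $-1$ & $-1$ & $\overline{w_j(z)}=w_j(\bar z)$\\
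$*$-even & $*$ & $k$ & $(-1)^k$ & $\delta_j$ & $\overline{w_j(-z)}=\delta_jw_j(\bar z)$\\
$*$-odd & $*$ & $k$ & $(-1)^{k+1}$ & $-\delta_j$ & $\overline{w_j(-z)}=\delta_jw_j(\bar z)$\\ \hline
$*$-palindromic & $*$ & $d-k$ & $1$ & $1$ & $\overline{w_j(z)}=\bar z^dw_j(1/\bar z)$\\
T-palindromic & $T$ & $d-k$ & $1$ & $1$ & $w_j(z)=z^dw_j(1/z)$\\ \hline
\end{tabular}
\caption{The structures. Here $0\le k\le d$, $1\le j\le m$ and $\delta_j=\pm1$.}\label{tab}
\end{table}

For matrix polynomials the unstructured condition number $\kappa$ is due to Tisseur \cite{Tis}. Bora \cite{Bor} found the structured condition number $\kappa^\bS$ of $*$-palindromic and T-even/odd polynomials, and gave bounds for T-palindromic and $*$-even/odd ones. Adhikari, Alam and Kressner \cite{AAK} studied structured polynomials with the coefficient norms combined in the Euclidean way. Matrices and pencils are treated in \cite{BK,Kar,KKT,KPM}, and unstructured transfer functions in \cite{NNPQ}.

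The work closest to ours is that of Kalita, Prajapati and Sharma \cite{KPS}. They give formulas for the first four structures of Table~\ref{tab} and criteria for $\kappa^\bS=\kappa$. For the other six structures they state lower bounds containing the factor $1/\sqrt2$. These lower bounds do not hold in general; see Examples~\ref{ex:herm} and~\ref{ex:pal}. We replace them by exact values and best possible bounds. Define
\begin{equation}\label{gamma}
\gamma_N(t)=\frac1N\sum_{k=1}^N\sqrt{1-t^2\cos^2\frac{(2k-1)\pi}{2N}},\qquad 0\le t\le1 .
\end{equation}
Let $\lambda\in\C$ be a simple eigenvalue that is not a pole of any weight. Let $x,y$ be unit right and left eigenvectors, and put $t=|y^\star x|$. In the norm of \cite{KPS}, we prove the following.
\begin{enumerate}
\item One exact formula gives $\kappa^\bS$ for all ten structures (Theorem~\ref{thm:exact}). It is in closed form for $\star=T$, and it is the maximum of an explicit function of one angle for $\star=*$.
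\item For Hermitian, skew-Hermitian, $*$-even and $*$-odd RMFs, $\kappa^\bS\ge\gamma_N(t)\kappa$. We characterize equality and show that it occurs for all $d,m,t$ with $N\ge2$ and $(N,t)\ne(2,1)$ (Theorem~\ref{thm:herm}).
\item For $*$-palindromic RMFs, $\kappa^\bS\ge\gamma_{m+1}(t)\kappa$. This constant does not depend on $d$, and it is best possible if $(m,t)\ne(1,1)$ (Theorem~\ref{thm:spal}).
\item For T-palindromic RMFs, $\kappa^\bS\ge\sqrt{1-t^2}\,\kappa$. For $t<1$ this is the best constant depending only on $t$ (Theorem~\ref{thm:tpal}).
\end{enumerate}
The exact formula extends to all unitarily invariant norms. We also obtain sharp bounds for a range of Schatten norms and for real perturbations.

The exact formula uses the projection and support function arguments of \cite{Kar,KKT}. The harder part is the sharp constant, which requires minimizing the circumradius of a Minkowski sum of $N$ similar ellipses over all their sizes and orientations. For $t=1$ the ellipses are segments, and the answer $1/(N\sin\frac{\pi}{2N})$ is known from the study of signed sums of planar vectors; see \cite{AG,LZL}. In general this is a weighted polarization problem on the circle, of the kind considered in \cite{LZL}. The theorem of Hardin, Kendall and Saff \cite{HKS} requires equal weights and a convex kernel, and for $0<t<1$ neither requirement is met. We prove the inequality we need by means of a rank-one unitary perturbation.

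Section~\ref{sec:pre} fixes the notation and collects three lemmas. Section~\ref{sec:main} proves the exact formula and the inequality on the circle, and then applies them to the individual structures.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We use the conventions $\arg0=0$ and $0^0=1$. Throughout, $(\lambda,x,y)$ satisfies
\begin{equation}\label{ass}
\begin{aligned}
\textbf{Assumption: }\ &\lambda\in\C\text{ is a simple zero of }\det G(z)\text{ and is not a pole of any }w_j,\\
&G(\lambda)x=0,\quad y^*G(\lambda)=0,\quad\|x\|=\|y\|=1 .
\end{aligned}
\end{equation}
This forces $N\ge2$ and $y^*G'(\lambda)x\ne0$ \cite[Theorem 3.2]{ACL}. The weights may vanish at $\lambda$. We abbreviate
\[
\mu_l=f_l(\lambda),\qquad \mu=(\mu_0,\dots,\mu_{N-1}),\qquad \beta=|y^*G'(\lambda)x|,\qquad t=|y^\star x| .
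\]

Let $\|\cdot\|_M$ be a unitarily invariant norm with $\|e_1e_1^T\|_M=1$. Its dual
\[
\|K\|_{M'}=\max\{\real\tr(\Delta K):\|\Delta\|_M\le1\}
\]
is again unitarily invariant and normalized in this way. The dual of the spectral norm is the sum of the singular values. Let $1\le p\le\infty$ and $1/p+1/q=1$. A tuple $\Delta=(\Delta_0,\dots,\Delta_{N-1})$ defines the perturbation $\Delta G(z)=\sum_lf_l(z)\Delta_l$, whose size is
\[
\|\Delta\|_{M,p}=\big\|(\|\Delta_0\|_M,\dots,\|\Delta_{N-1}\|_M)\big\|_p .
\]

\begin{definition}
Let $\bS$ be a real linear subspace of $(\C^{n,n})^N$. For small $\Delta$, let $\lambda(\Delta)$ be the eigenvalue of $G+\Delta G$ near $\lambda$. The \emph{structured condition number} is
\[
\kappa^\bS_{M,p}(\lambda,G)=\lim_{\epsilon\to0}\ \sup\Big\{\frac{|\lambda(\Delta)-\lambda|}{\epsilon}:\ \Delta\in\bS,\ \|\Delta\|_{M,p}\le\epsilon\Big\}.
\]
We omit $\bS$ when it is the whole space. We omit the subscripts when $M$ is the spectral norm and $p=\infty$, which is the setting of \cite{Bor,KPS,Tis}.
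\end{definition}

The function $\lambda(\Delta)$ is analytic, with differential $-y^*\Delta G(\lambda)x/(y^*G'(\lambda)x)$ at zero. Hence, as in \cite[(2.6)]{KPS},
\begin{equation}\label{first}
\kappa^\bS_{M,p}(\lambda,G)=\frac1\beta\max\Big\{\Big|\sum_l\mu_l\,y^*\Delta_lx\Big|:\ \Delta\in\bS,\ \|\Delta\|_{M,p}\le1\Big\}.
\end{equation}
The next lemma is the duality argument of \cite{Kar,KKT}, written for tuples.

\begin{lemma}\label{lem:dual}
Let $\Pi$ be a real linear projection onto $\bS$ that does not increase $\|\cdot\|_{M,p}$. Suppose that $\Pi$ is self-adjoint for the pairing $\langle\Delta,X\rangle=\real\sum_l\tr(\Delta_lX_l)$. Put $X_l(\phi)=e^{-i\phi}\mu_l\,xy^*$ and $K(\phi)=\Pi X(\phi)$. Then
\[
\kappa^\bS_{M,p}(\lambda,G)=\frac1\beta\max_{\phi\in\R}\big\|(\|K_0(\phi)\|_{M'},\dots,\|K_{N-1}(\phi)\|_{M'})\big\|_q .
\]
\end{lemma}

\begin{proof}
The modulus in \eqref{first} equals $\max_\phi\langle\Delta,X(\phi)\rangle$. The unit ball of $\bS$ is the image under $\Pi$ of the full unit ball, and $\langle\Pi\Delta,X(\phi)\rangle=\langle\Delta,K(\phi)\rangle$. Maximize the last expression over the full unit ball, using the definition of $\|\cdot\|_{M'}$ and the duality of $\ell_p$ and $\ell_q$.
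\end{proof}

Taking $\Pi$ to be the identity gives the familiar expressions
\begin{equation}\label{unstr}
\kappa_{M,p}(\lambda,G)=\frac{\|\mu\|_q}{\beta},\qquad \kappa(\lambda,G)=\frac1\beta\sum_l|\mu_l| .
\end{equation}

\begin{lemma}\label{lem:sv}
Let $K=a\,xy^*+b\,(xy^*)^\star$, where $a,b\in\C$ and $a\bar b=|ab|e^{2iu}$ with $u\in\R$. If $\star=*$, assume that $y^*x\ge0$. Then $K$ has rank at most two, and its two largest singular values (with $\sigma_2=0$ if $n=1$) satisfy
\begin{align*}
(\sigma_1+\sigma_2)^2&=(|a|+|b|)^2-4|ab|\,t^2\sin^2u,\\
(\sigma_1-\sigma_2)^2&=(|a|-|b|)^2+4|ab|\,t^2\cos^2u .
\end{align*}
\end{lemma}

\begin{proof}
By appending a zero to $x$ and $y$ we may assume $n\ge2$. Let $Z=[x\ \ y]$ if $\star=*$, and $Z=[x\ \ \bar y]$ if $\star=T$. Then
\[
K=Z\begin{bmatrix}0&a\\ b&0\end{bmatrix}Z^\star,\qquad \det(Z^*Z)=1-t^2 .
\]
A thin QR factorization of $Z$ shows that $\sigma_1\sigma_2=|ab|(1-t^2)$. In both cases the Frobenius inner product of $xy^*$ and $(xy^*)^\star$ is $t^2$, so
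\[
\sigma_1^2+\sigma_2^2=\|K\|_F^2=|a|^2+|b|^2+2|ab|\,t^2\cos2u .
\]
Adding and subtracting $2\sigma_1\sigma_2$ gives the two identities.
\end{proof}

The last tool is a class of scalar functions. A function $\Phi:[0,\infty)\to[0,\infty)$ is a \emph{complete Bernstein function} if
\begin{equation}\label{cbf}
\Phi(s)=c_0+c_1s+\int_{(0,\infty)}\Phi_\tau(s)\,d\nu(\tau),\qquad \Phi_\tau(s)=\frac{s}{s+\tau},
\end{equation}
where $c_0,c_1\ge0$ and $\nu$ is a nonnegative measure with $\int(1+\tau)^{-1}d\nu(\tau)<\infty$.

\begin{lemma}[{\cite[Theorem 6.2]{SSV}}]\label{lem:cbf}
A continuous function $\Phi:[0,\infty)\to[0,\infty)$ is a complete Bernstein function if and only if it extends analytically from $(0,\infty)$ to $\C\setminus(-\infty,0]$ with $\imag s\cdot\imag\Phi(s)\ge0$.
\end{lemma}

It follows that if $\Phi$ belongs to this class, then so does $\Phi^\vartheta$ for $0<\vartheta\le1$. In particular, $(c_0+c_1s)^\vartheta$ is a complete Bernstein function for $c_0,c_1\ge0$.

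\section{Structured condition number}\label{sec:main}

We begin with a formula that covers every row of Table~\ref{tab}. For $\phi\in\R$ set
\[
u_l(\phi)=\begin{cases}\frac12\arg(\varepsilon_l\mu_l\mu_{l'})-\phi&\text{if }\star=*,\\[2pt]
\frac12\arg(\varepsilon_l\mu_l\overline{\mu_{l'}})&\text{if }\star=T,\end{cases}
\]
and
\begin{align*}
h_l^+(\phi)&=\tfrac12\sqrt{(|\mu_l|+|\mu_{l'}|)^2-4|\mu_l\mu_{l'}|\,t^2\sin^2u_l(\phi)},\\
h_l^-(\phi)&=\tfrac12\sqrt{(|\mu_l|-|\mu_{l'}|)^2+4|\mu_l\mu_{l'}|\,t^2\cos^2u_l(\phi)} .
\end{align*}
Let $g_l(\phi)$ be the value of $\|\cdot\|_{M'}$ on a matrix of rank at most two with singular values $\frac12(h_l^+(\phi)\pm h_l^-(\phi))$.

\begin{theorem}\label{thm:exact}
Let $G(z)$ be an RMF \eqref{G} with a structure $\bS$ from Table~\ref{tab}, and let $(\lambda,x,y)$ satisfy \eqref{ass}. For every normalized unitarily invariant norm $M$ and every $1\le p\le\infty$,
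\begin{equation}\label{exactM}
\kappa^\bS_{M,p}(\lambda,G)=\frac1\beta\max_{\phi}\big\|(g_0(\phi),\dots,g_{N-1}(\phi))\big\|_q .
\end{equation}
In particular,
\begin{equation}\label{exact}
\kappa^\bS(\lambda,G)=\frac1\beta\max_\phi\sum_{l=0}^{N-1}h_l^+(\phi).
\end{equation}
If $\star=T$, the maximized expressions do not depend on $\phi$.
\end{theorem}

\begin{proof}
If $\star=*$, multiply $y$ by a unimodular number so that $y^*x\ge0$. This changes neither side of \eqref{exactM}. The map $(J\Delta)_l=\varepsilon_l\Delta_{l'}^\star$ is a real linear isometric involution whose fixed points form $\bS$. It is self-adjoint because $\real\tr(A^\star B)=\real\tr(AB^\star)$ and $\varepsilon_l=\varepsilon_{l'}$. Thus Lemma~\ref{lem:dual} applies to $\Pi=(I+J)/2$, and
\[
K_l(\phi)=\tfrac12\big(X_l(\phi)+\varepsilon_lX_{l'}(\phi)^\star\big).
\]
This is the matrix of Lemma~\ref{lem:sv} with
\[
a=\tfrac12e^{-i\phi}\mu_l,\qquad
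b=\begin{cases}\frac12\varepsilon_le^{i\phi}\overline{\mu_{l'}}&\text{if }\star=*,\\[2pt] \frac12\varepsilon_le^{-i\phi}\mu_{l'}&\text{if }\star=T.\end{cases}
\]
In both cases $a\bar b=|ab|e^{2iu_l(\phi)}$. Hence $\sigma_1\pm\sigma_2=h_l^\pm(\phi)$, which gives \eqref{exactM}. For the spectral norm $g_l=\sigma_1+\sigma_2=h_l^+$, and $p=\infty$ gives $q=1$.
\end{proof}

\begin{remark}
(i) For the first four structures of Table~\ref{tab}, $h_l^+$ equals $|\mu_l|$ when $C_l$ is required to be symmetric, and $\sqrt{1-t^2}\,|\mu_l|$ when it is required to be skew-symmetric. These are the structures for which \cite{KPS} gives formulas, and we do not discuss them further.

(ii) Let $\phi_*$ be a maximizer in \eqref{exact}, and let $K_l(\phi_*)=U_l\Sigma_lV_l^*$ be singular value decompositions. Applying $\Pi$ to the tuple $(V_lU_l^*)$ gives a worst-case structured perturbation.

(iii) The function $F$ maximized in \eqref{exactM} is the support function of a planar set symmetric about $0$. So $F(\phi)\ge F(\phi_*)|\cos(\phi-\phi_*)|$ for a maximizer $\phi_*$. Sampling $L$ equally spaced angles modulo $\pi$ therefore determines the maximum to within the factor $\cos\frac{\pi}{2L}$.
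\end{remark}

To compare \eqref{exact} with \eqref{unstr} we need an inequality on the circle. Consider masses $a_0,\dots,a_{N-1}\ge0$ with sum $1$, and real angles $\theta_0,\dots,\theta_{N-1}$. We call this system \emph{regular} if every $a_l$ equals $1/N$ and the points $e^{2i\theta_l}$ form a rotated copy of the $N$th roots of unity. Put
\[
F_\Phi(\phi)=\sum_{l=0}^{N-1}a_l\,\Phi\big(\cos^2(\theta_l-\phi)\big),\qquad
\Gamma_N(\Phi)=\frac1N\sum_{k=1}^N\Phi\Big(\sin^2\frac{(2k-1)\pi}{2N}\Big).
\]

\begin{theorem}\label{thm:circle}
Let $N\ge1$, and let $\Phi$ be a complete Bernstein function. For all masses and angles as above,
\begin{equation}\label{circle}
\max_\phi F_\Phi(\phi)\ge\Gamma_N(\Phi),
\end{equation}
with equality for regular systems. If $\Phi$ is not affine, then equality holds only for regular systems, and $\Gamma_N(\Phi)$ is strictly decreasing in $N$.
\end{theorem}

The proof averages $F_\Phi$ over angles taken from the spectrum of a rank-one unitary perturbation, a construction that goes back to Clark \cite{Cla}. The polynomial minorant in Step 3 is in the spirit of the linear programming bounds of Cohn and Kumar \cite{CK}.

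\begin{proof}
We use the following observation repeatedly. Suppose that a nonstrict linear inequality between finitely many values of $\Phi$ holds for every $\Phi_\tau$ and is an equality for constants. Then it holds for $s=\lim_{\tau\to\infty}\tau\Phi_\tau(s)$. By \eqref{cbf}, it then holds for every complete Bernstein function.

\emph{Step 1: regular systems.} Write $\tau=(1-r)^2/(4r)$ with $0<r<1$. For $|\omega|=1$ let
\[
s(\omega)=\frac{|1-\omega|^2}{4},\qquad P_r(\omega)=\frac{1-r^2}{|1-r\omega|^2}=\sum_{j\in\mathbb Z}r^{|j|}\omega^j .
\]
We have $s(-e^{2iu})=\cos^2u$ and $|1-r\omega|^2=4r(s(\omega)+\tau)$. Therefore
\begin{equation}\label{poisson}
\Phi_\tau(s(\omega))=1-\frac{1-r}{1+r}P_r(\omega),\qquad
s(\omega)P_r(\omega)=\frac{1-r^2}{4r}\Big(1-\frac{(1-r)^2}{|1-r\omega|^2}\Big).
\end{equation}
The mean of $P_r$ over the $N$ points $\omega e^{2\pi ik/N}$ is $P_{r^N}(\omega^N)$. This is at least $(1-r^N)/(1+r^N)$, with equality when $\omega^N=-1$. At the roots of $\omega^N=-1$, the function $s(\omega)$ takes the values $\sin^2\frac{(2k-1)\pi}{2N}$. Hence
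\begin{equation}\label{Gtau}
\Gamma_N(\Phi_\tau)=1-\frac{1-r}{1+r}\cdot\frac{1-r^N}{1+r^N},
\end{equation}
and a regular system satisfies $F_{\Phi_\tau}(\phi)\le\Gamma_N(\Phi_\tau)$ for all $\phi$. By the observation, it satisfies $F_\Phi\le\Gamma_N(\Phi)$.

The right side of \eqref{Gtau} is strictly decreasing in $N$. So $\Gamma_N(\Phi)$ is nonincreasing, and it is strictly decreasing when $\nu\ne0$ in \eqref{cbf}. This is the case if $\Phi$ is not affine.

\emph{Step 2: the test angles.} For an arbitrary system put $\zeta_l=e^{2i\theta_l}$, and define
\[
U=\diag(\zeta_0,\dots,\zeta_{N-1}),\qquad v=(\sqrt{a_0},\dots,\sqrt{a_{N-1}})^T,\qquad V=U(I-2vv^*).
\]
Since $\|v\|=1$, the matrix $V$ is unitary. Let $z_0,\dots,z_{N-1}$ be an orthonormal eigenbasis, with $Vz_k=\eta_kz_k$ and $\eta_k=-e^{2i\phi_k}$. Set
\[
b_k=|v^*z_k|^2,\qquad D_{lk}=|(z_k)_l|^2,\qquad \omega_{lk}=\zeta_l\overline{\eta_k}.
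\]
Then $\sum_kb_k=1$, $\sum_{l,k}D_{lk}=N$ and $s(\omega_{lk})=\cos^2(\theta_l-\phi_k)$. Row $l$ of $Vz_k=\eta_kz_k$ reads
\[
(\zeta_l-\eta_k)(z_k)_l=2\zeta_l\sqrt{a_l}\;v^*z_k .
\]
Taking squared moduli, we get
\begin{equation}\label{ab}
a_lb_k=s(\omega_{lk})D_{lk}.
\end{equation}

Let $0\le j\le N-1$. As $U-V$ has rank one, telescoping shows that $U^j-V^j$ has rank at most $j$. Thus at least $N-j$ eigenvalues of the unitary matrix $U^jV^{-j}$ equal $1$, and the others have real part at least $-1$. Computing its trace in the basis $(z_k)$ gives
\begin{equation}\label{trace}
\sum_{l,k}D_{lk}\real\omega_{lk}^{\,j}=\real\tr(U^jV^{-j})\ge N-2j .
\end{equation}

\emph{Step 3: the inequality.} Since $|1-r^N\omega^N|\le1+r^N$, we have
\begin{equation}\label{minor}
\frac{(1+r^N)^2}{|1-r\omega|^2}\ \ge\ \Big|\sum_{g=0}^{N-1}r^g\omega^g\Big|^2=\sum_{g,h=0}^{N-1}r^{g+h}\real\omega^{|g-h|},
\end{equation}
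with equality only if $\omega^N=-1$. Combining this with \eqref{trace} yields
\[
(1+r^N)^2\sum_{l,k}\frac{D_{lk}}{|1-r\omega_{lk}|^2}\ \ge\ Q:=\sum_{g,h=0}^{N-1}r^{g+h}\,(N-2|g-h|).
\]
To evaluate $Q$, let $\chi_j(g)=1$ for $g<j$ and $\chi_j(g)=-1$ for $g\ge j$. Then $N-2|g-h|=\sum_{j=1}^N\chi_j(g)\chi_j(h)$, so $Q=\sum_{j=1}^N\big(\sum_g\chi_j(g)r^g\big)^2$. Summing the geometric series,
\[
(1-r)^2Q=\sum_{j=1}^N(1+r^N-2r^j)^2=N(1+r^N)^2-\frac{4r(1-r^{2N})}{1-r^2}.
\]
Now \eqref{ab} and the second identity in \eqref{poisson} give
\begin{align*}
\sum_{l,k}a_lb_kP_r(\omega_{lk})
&=\frac{1-r^2}{4r}\Big(N-(1-r)^2\sum_{l,k}\frac{D_{lk}}{|1-r\omega_{lk}|^2}\Big)\\
&\le\frac{1-r^2}{4r}\Big(N-\frac{(1-r)^2Q}{(1+r^N)^2}\Big)=\frac{1-r^N}{1+r^N}.
\end{align*}
By the first identity in \eqref{poisson} and by \eqref{Gtau}, this says that
\begin{equation}\label{avg}
\sum_kb_kF_\Phi(\phi_k)\ge\Gamma_N(\Phi)
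\end{equation}
for $\Phi=\Phi_\tau$. The numbers $b_k$ and $\phi_k$ do not depend on $\tau$, so \eqref{avg} holds for every complete Bernstein function. This proves \eqref{circle}. Together with Step 1, it also proves equality for regular systems.

\emph{Step 4: the case of equality.} Suppose that $\Phi$ is not affine and that equality holds in \eqref{circle}. Then all $a_l$ are positive and the $\zeta_l$ are distinct. Otherwise $F_\Phi$ would come from a system of $N-1$ masses, and its maximum would be at least $\Gamma_{N-1}(\Phi)>\Gamma_N(\Phi)$.

No eigenvector of $V$ is orthogonal to $v$. Indeed, such a vector would be an eigenvector of $U$ and hence a multiple of a coordinate vector, while $v$ has no zero entry. It follows that the $\eta_k$ are distinct and that every $b_k$ is positive. By \eqref{ab}, every $D_{lk}$ is positive.

Equality must hold in \eqref{avg}. Since $\nu\ne0$, it holds there for some $\Phi_\tau$. So \eqref{minor} is an equality at every $\omega_{lk}$, that is, $\zeta_l^N=-\eta_k^N$ for all $l,k$. Hence the $\zeta_l$ are the roots of $z^N-\zeta_0^N$, and the $\eta_k$ are the roots of $z^N+\zeta_0^N$. Finally,
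\[
\frac{z^N+\zeta_0^N}{z^N-\zeta_0^N}=\frac{\det(zI-V)}{\det(zI-U)}=1+2v^*(zI-U)^{-1}Uv=1+\sum_l\frac{2a_l\zeta_l}{z-\zeta_l}.
\]
The residue of the left side at $\zeta_l$ is $2\zeta_l/N$. Thus $a_l=1/N$ for all $l$.
\end{proof}

For $\Phi(s)=\sqrt{1-t^2+t^2s}$, the number $\Gamma_N(\Phi)$ is the constant $\gamma_N(t)$ of \eqref{gamma}. The first values are
\[
\gamma_1(t)=1,\qquad\gamma_2(t)=\sqrt{1-t^2/2},\qquad\gamma_3(t)=\tfrac13\big(1+\sqrt{4-3t^2}\big).
\]
The constant is nonincreasing in $t$, and summing the sines for $t=1$ gives
\begin{equation}\label{twopi}
\gamma_N(t)\ge\gamma_N(1)=\frac{1}{N\sin\frac{\pi}{2N}}>\frac2\pi,\qquad\lim_{N\to\infty}\gamma_N(1)=\frac2\pi .
\end{equation}

\subsection{Hermitian and related structures}

In this subsection $G(z)$ is Hermitian, skew-Hermitian, $*$-even or $*$-odd. Thus $\star=*$, $l'=l$ and $t=|y^*x|$. Put $\theta_l=\arg\mu_l$ if $\varepsilon_l=1$, and $\theta_l=\arg\mu_l+\pi/2$ if $\varepsilon_l=-1$. The following lemma supplies the extremal examples.

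\begin{lemma}\label{lem:real}
Let $N=d+m+1\ge2$ and $t\in[0,1]$, with $(N,t)\ne(2,1)$. Let $\xi,\rho_1,\dots,\rho_m$ be nonreal numbers such that $\rho_j/\rho_k$ is nonreal for $j\ne k$. Then there is a Hermitian RMF $H(z)$ of the form \eqref{G} with the following properties:
\begin{itemize}
\item all its coefficients are nonzero, and its weights $v_j$ satisfy $v_j(\xi)=\rho_j$;
\item $\xi$ is a simple eigenvalue whose unit eigenvectors satisfy $|y^*x|=t$.
\end{itemize}
If $t=1$, the coefficients and the eigenvectors can be taken real.
\end{lemma}

\begin{proof}
Write $1/\rho_j=a_j\xi+b_j$ with real $a_j\ne0$ and real $b_j$, and let $v_j(z)=1/(a_jz+b_j)$. The poles are real, and they are distinct by the condition on $\rho_j/\rho_k$. So $(f_l)=(1,\dots,z^d,v_1,\dots,v_m)$ is a linearly independent list of real rational functions. The function $f_1$ is a M\"obius transformation, and $\rho=f_1(\xi)$ is nonreal.

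Suppose that $t<1$. Choose unit vectors $x,y\in\C^2$ with $y^*x=t$, put $Z=[x\ \ y]$, and let
\[
H_0(z)=Z^{-*}\begin{bmatrix}0&f_1(z)-\bar\rho\\ f_1(z)-\rho&0\end{bmatrix}Z^{-1}.
\]
The coefficients of $f_0$ and $f_1$ are Hermitian. The determinant has a simple zero at $\xi$, and $H_0(\xi)x=0$ and $y^*H_0(\xi)=0$.

Suppose that $t=1$, so that $N\ge3$. Three complex numbers are linearly dependent over $\R$. Hence some nontrivial real combination $H_0$ of $f_0,f_1,f_2$ vanishes at $\xi$. Its numerator is a nonzero real polynomial of degree at most two, with roots $\xi$ and $\bar\xi$. Thus $\xi$ is a simple eigenvalue of the $1\times1$ function $H_0$, with $x=y=1$.

In either case take $H=H_0\oplus\sum_lc_lf_l$, with nonzero real numbers $c_l$ such that $\sum_lc_lf_l(\xi)\ne0$, and append a zero to $x$ and $y$.
\end{proof}

\begin{theorem}\label{thm:herm}
Let $G(z)$ be a Hermitian, skew-Hermitian, $*$-even or $*$-odd RMF \eqref{G} with structure $\bS$, and let $(\lambda,x,y)$ satisfy \eqref{ass}. Then
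\begin{equation}\label{hermexact}
\kappa^\bS(\lambda,G)=\frac1\beta\max_\phi\sum_{l=0}^{N-1}|\mu_l|\sqrt{1-t^2\sin^2(\theta_l-\phi)}
\end{equation}
and
\begin{equation}\label{hermbound}
\gamma_N(t)\,\kappa(\lambda,G)\le\kappa^\bS(\lambda,G)\le\kappa(\lambda,G).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $t>0$, the lower bound is an equality if and only if the $N$ numbers $\varepsilon_0\varepsilon_l\mu_l^2$ are the $N$th roots of unity in some order. The upper bound is an equality if and only if these numbers are all real and nonnegative.
\item[(b)] For each of the four structures, and for all $d,m\ge0$ and $t\in[0,1]$ with $N\ge2$ and $(N,t)\ne(2,1)$, some RMF attains the lower bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Formula \eqref{hermexact} is \eqref{exact} with $l'=l$. (It can also be read off from the ellipses found by Karow \cite{Kar}.) By \eqref{unstr}, the ratio $\kappa^\bS/\kappa$ equals $\max_\phi F_\Phi(\phi)$, where
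\[
\Phi(s)=\sqrt{1-t^2+t^2s},\qquad a_l=|\mu_l|/\|\mu\|_1 .
\]
Theorem~\ref{thm:circle} gives the lower bound in \eqref{hermbound}. The upper bound holds because $\Phi\le1$ on $[0,1]$.

For (a), note that $\Phi$ is not affine when $t>0$. So the lower bound is attained exactly for regular systems. Since $\varepsilon_l\mu_l^2=|\mu_l|^2e^{2i\theta_l}$ and $\mu_0=1$, this is the stated condition. The upper bound is attained exactly when the angles $\theta_l$ with $\mu_l\ne0$ all agree modulo $\pi$. This means that $\varepsilon_0\varepsilon_l\mu_l^2\ge0$ for all $l$.

For (b), take $H$ from Lemma~\ref{lem:real} with $\xi=e^{i\pi/N}$ and $\rho_j=\xi^{d+j}$. The functions $H(z)$ and $iH(z)$ are Hermitian and skew-Hermitian, with eigenvalue $\xi$. The functions $H(iz)$ and $iH(iz)$ are $*$-even and $*$-odd, with weights $v_j(iz)$, all $\delta_j=1$, and eigenvalue $-i\xi$. In all four cases the eigenvectors are $x,y$, and $\varepsilon_0\varepsilon_l\mu_l^2=e^{2\pi il/N}$. If $t>0$, part (a) applies. If $t=0$, the two bounds in \eqref{hermbound} coincide.
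\end{proof}

For instance, a Hermitian matrix polynomial with $t>0$ attains the lower bound precisely when $\lambda^2$ is a primitive $(d+1)$st root of unity.

By \eqref{twopi}, the best constant independent of $t$ is $1/(N\sin\frac\pi{2N})$; for $N=2$ this follows by letting $t\to1$. The best constant independent of both $t$ and $N$ is $2/\pi$. Hence the bound $\kappa^\bS\ge\kappa/\sqrt2$ stated in \cite[Theorem 3.5 and Corollary 3.7]{KPS} is true for $N=2$ and has counterexamples for every $N\ge3$. The last step of its proof replaces the larger of two sums by the sum of the termwise maxima, which is not a valid lower bound. Here is a counterexample that can be checked directly.

\begin{example}\label{ex:herm}
Let $G(z)=1-z+z^2$ and $\lambda=e^{i\pi/3}$. Hermitian perturbations are triples of real numbers $\Delta_k\in[-1,1]$. Since $\lambda=1+\lambda^2$, the convex function $|\Delta_0+\Delta_1\lambda+\Delta_2\lambda^2|$ takes only the values $0$ and $2$ at the vertices of this cube. Complex perturbations reach the value $3$. Thus $\kappa^\bS/\kappa=2/3<1/\sqrt2$.
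\end{example}

\subsection{$*$-palindromic and T-palindromic structures}

For these structures the coefficients $A_k$ and $A_{d-k}$ are coupled. We write $\kappa^{{\rm pal}_*}$ and $\kappa^{{\rm pal}_T}$ for the structured condition numbers. In the $*$-palindromic case all polynomial terms in \eqref{exact} are largest at the same angle, so the lower bound depends only on the number of rational terms.

\begin{theorem}\label{thm:spal}
Let $G(z)$ be a $*$-palindromic RMF \eqref{G}, and let $(\lambda,x,y)$ satisfy \eqref{ass}. Put $t=|y^*x|$, $\psi_0=\frac d2\arg\lambda$, and $\psi_j=\arg w_j(\lambda)$ for $1\le j\le m$. Then
\begin{equation}\label{spal}
\begin{split}
\kappa^{{\rm pal}_*}(\lambda,G)=\frac1\beta\max_\phi\Big\{&\frac12\sum_{k=0}^d\sqrt{(|\lambda|^k+|\lambda|^{d-k})^2-4|\lambda|^dt^2\sin^2(\psi_0-\phi)}\\
&+\sum_{j=1}^m|w_j(\lambda)|\sqrt{1-t^2\sin^2(\psi_j-\phi)}\Big\},
\end{split}
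\end{equation}
and
\[
\gamma_{m+1}(t)\,\kappa(\lambda,G)\le\kappa^{{\rm pal}_*}(\lambda,G)\le\kappa(\lambda,G).
\]
For $m=0$ the two bounds coincide. For all $d\ge0$, $m\ge1$ and $t\in[0,1]$ with $(m,t)\ne(1,1)$, the constant $\gamma_{m+1}(t)$ cannot be increased.
\end{theorem}

\begin{proof}
Formula \eqref{spal} is \eqref{exact}, because $\mu_k\mu_{d-k}=\lambda^d$. Write $a=|\lambda|^k$, $b=|\lambda|^{d-k}$ and $\sigma=t^2\sin^2(\psi_0-\phi)\in[0,1]$. The identity $(a+b)^2-4ab\sigma=(a+b)^2(1-\sigma)+(a-b)^2\sigma$ gives
\begin{equation}\label{sandwich}
(a+b)\sqrt{1-\sigma}\le\sqrt{(a+b)^2-4ab\sigma}\le(a+b)\sqrt{1-\sigma}+|a-b| .
\end{equation}
Let $\alpha_0=\sum_{k=0}^d|\lambda|^k$. By the left inequality, the polynomial part of \eqref{spal} is at least $\alpha_0\sqrt{1-t^2\sin^2(\psi_0-\phi)}$. Apply Theorem~\ref{thm:circle} to the $m+1$ angles $\psi_j$, with masses proportional to $\alpha_0,|w_1(\lambda)|,\dots,|w_m(\lambda)|$. This gives the lower bound. The upper bound follows from the definition.

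For sharpness, let $0<\lambda<1$ and $\mathcal C(z)=i(1-z)/(1+z)$. Apply Lemma~\ref{lem:real} with a polynomial part of degree zero and with
\[
\xi=\mathcal C(\lambda),\qquad\rho_j=\alpha_0(1+\lambda)^{-d}e^{i\pi j/(m+1)} .
\]
It yields a Hermitian RMF $H(z)=A+\sum_jv_j(z)E_j$. Define
\[
G(z)=(1+z)^dH(\mathcal C(z))=\sum_{k=0}^dz^k\binom dkA+\sum_{j=1}^mw_j(z)E_j,\qquad w_j(z)=(1+z)^dv_j(\mathcal C(z)).
\]
Since $\mathcal C(1/\bar z)=\overline{\mathcal C(z)}$ and the $v_j$ are real rational functions, $G$ is $*$-palindromic. Since $\mathcal C'(\lambda)\ne0$, the number $\lambda$ is a simple eigenvalue of $G$, with $|y^*x|=t$.

We have $\psi_0=0$ and $w_j(\lambda)=\alpha_0e^{i\pi j/(m+1)}$, so the system of $m+1$ masses and angles is regular. Theorem~\ref{thm:circle} and the right inequality in \eqref{sandwich} give
\[
\frac{\kappa^{{\rm pal}_*}(\lambda,G)}{\kappa(\lambda,G)}\le\gamma_{m+1}(t)+\frac{\sum_{k=0}^d|\lambda^k-\lambda^{d-k}|}{2(m+1)\alpha_0}.
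\]
The last term tends to zero as $\lambda\to1$.
\end{proof}

In particular, the bound $\kappa^{{\rm pal}_*}\ge\kappa/\sqrt2$ stated at the end of \cite[Section 3]{KPS} is true for $m\le1$ and has counterexamples for every $m\ge2$.

For the T-palindromic structure, the estimates in \cite[Theorem 3.10]{KPS} use the quantity
\[
B_1(\lambda)=\frac12\sum_{k=0}^d\big(|\lambda^k+\lambda^{d-k}|+c\,|\lambda^k-\lambda^{d-k}|\big)+\sum_{j=1}^m|w_j(\lambda)|,\qquad c=\sqrt{1-|y^Tx|^2}.
\]
The next theorem gives the condition number in closed form and compares it with $B_1(\lambda)$.

\begin{theorem}\label{thm:tpal}
Let $G(z)$ be a T-palindromic RMF \eqref{G}, and let $(\lambda,x,y)$ satisfy \eqref{ass}. With $t=|y^Tx|$ and $c=\sqrt{1-t^2}$,
\begin{equation}\label{tpal}
\kappa^{{\rm pal}_T}(\lambda,G)=\frac1\beta\Big(\frac12\sum_{k=0}^d\sqrt{t^2|\lambda^k+\lambda^{d-k}|^2+c^2(|\lambda|^k+|\lambda|^{d-k})^2}+\sum_{j=1}^m|w_j(\lambda)|\Big).
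\end{equation}
Consequently,
\[
c\,\kappa(\lambda,G)\le\kappa^{{\rm pal}_T}(\lambda,G)\le\kappa(\lambda,G),\qquad
\frac{B_1(\lambda)}{2\beta}\le\kappa^{{\rm pal}_T}(\lambda,G)\le\frac{B_1(\lambda)}{\beta}.
\]
Already for pencils, the constant $c$ cannot be increased for any $t<1$, and the absolute constant $1/2$ cannot be increased.
\end{theorem}

\begin{proof}
For $l>d$ we have $u_l=0$, so $h_l^+=|\mu_l|$. For $k\le d$ put $a=\lambda^k$ and $b=\lambda^{d-k}$. Then $|a+b|^2=(|a|+|b|)^2-4|ab|\sin^2u_k$, and hence
\[
(2h_k^+)^2=t^2|a+b|^2+c^2(|a|+|b|)^2 .
\]
Thus \eqref{tpal} follows from \eqref{exact}. The same identity gives
\[
\max\{|a+b|,\ c(|a|+|b|)\}\le2h_k^+\le|a|+|b| ,
\]
which proves the comparison with $\kappa$. As $|a|+|b|\ge|a-b|$, it also gives $2h_k^+\ge\frac12(|a+b|+c|a-b|)$. On the other hand, $(|a|+|b|)^2\le|a+b|^2+|a-b|^2$ gives $2h_k^+\le|a+b|+c|a-b|$. Summing over $k$ proves the comparison with $B_1$.

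For sharpness let $t<1$, choose unit vectors $x,y\in\C^2$ with $|y^Tx|=t$, and put $Z=[x\ \ \bar y]$. For $-1<\lambda<1$ the pencil
\begin{equation}\label{pencil}
G(z)=Z^{-T}\begin{bmatrix}0&1-\lambda z\\ z-\lambda&0\end{bmatrix}Z^{-1}
\end{equation}
is T-palindromic, and $(\lambda,x,y)$ satisfies \eqref{ass}. By \eqref{tpal}, $\kappa^{{\rm pal}_T}/\kappa\to c$ as $\lambda\to-1$. If $t=0$, then $\beta\kappa^{{\rm pal}_T}=1+|\lambda|$ and $B_1(\lambda)=2$. Their ratio tends to $1/2$ as $\lambda\to0$.
\end{proof}

\begin{example}\label{ex:pal}
Take $Z=I$ and $\lambda=1/4$ in \eqref{pencil}. This pencil is both T-palindromic and $*$-palindromic. It has $t=0$, $\beta=1$ and $\kappa^{{\rm pal}_T}=\kappa^{{\rm pal}_*}=\kappa=5/4$. The lower bounds stated in \cite[Theorems 3.10 and 3.11]{KPS} both equal $\sqrt2$ here, so they exceed even the unstructured condition number. The upper bound $B_1(\lambda)/\beta$, which is due to \cite{KPS}, is not affected.
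\end{example}

\subsection{Other norms and real perturbations}

Because Theorem~\ref{thm:circle} allows any complete Bernstein function, the same RMFs are extremal for a range of norms. Recall that the Schatten $p_0$-norm is the $\ell_{p_0}$-norm of the singular values. Its dual is the Schatten $q_0$-norm, where $1/p_0+1/q_0=1$.

\begin{theorem}\label{thm:norms}
Let $G(z)$, $\bS$ and $(\lambda,x,y)$ be as in Theorem~\ref{thm:herm}, and let $M$ be the Schatten $p_0$-norm. Assume either that $2\le p_0\le p\le\infty$, or that $p_0=\infty$ and $2\le p\le\infty$. Put
\[
\Phi(s)=\big(\sigma_+(s)^{q_0}+\sigma_-(s)^{q_0}\big)^{q/q_0},\qquad\sigma_\pm(s)=\tfrac12\big(\sqrt{1-t^2+t^2s}\pm t\sqrt s\big).
\]
Then
\[
\kappa^\bS_{M,p}(\lambda,G)\ge\Gamma_N(\Phi)^{1/q}\,\kappa_{M,p}(\lambda,G).
\]
If $(N,t)\ne(2,1)$, equality holds for the RMFs constructed in the proof of Theorem~\ref{thm:herm}(b).
\end{theorem}

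\begin{proof}
By \eqref{exactM} and \eqref{unstr}, the $q$th power of the ratio of the two condition numbers is $\max_\phi F_\Phi(\phi)$, with masses $a_l=|\mu_l|^q/\|\mu\|_q^q$. The RMFs named in the statement give regular systems. By Theorem~\ref{thm:circle}, it suffices to show that $\Phi$ is a complete Bernstein function.

In all cases $q\le2$. If $p_0=\infty$, then $\Phi(s)=(1-t^2+t^2s)^{q/2}$. If $t=1$, then $\Phi(s)=s^{q/2}$. If $t=0$, then $\Phi$ is constant. These three cases are therefore settled.

There remains the case $0<t<1$ and $q\le q_0\le2$. Put $c=\sqrt{1-t^2}$ and define $\xi(s)$ by $\sinh\xi(s)=(t/c)\sqrt s$. Then $\sigma_\pm=\frac c2e^{\pm\xi}$, so $\Phi$ is a positive multiple of $(\cosh q_0\xi)^{q/q_0}$. The function $\sinh$ maps the half-strip $\{\real\xi>0,\ |\imag\xi|<\pi/2\}$ conformally onto the right half-plane and preserves the sign of the imaginary part. Hence $\xi(s)$ extends analytically to $\C\setminus(-\infty,0]$ with values in this half-strip. Since $q_0\le2$, the number
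\[
\imag\cosh q_0\xi=\sinh(q_0\real\xi)\,\sin(q_0\imag\xi)
\]
has the sign of $\imag s$. By Lemma~\ref{lem:cbf}, $\cosh q_0\xi(s)$ is a complete Bernstein function. So is its power with exponent $q/q_0\le1$.
\end{proof}

For $p=2$ the constant is $\sqrt{1-t^2/2}$ in the spectral norm and $1/\sqrt2$ in the Frobenius norm, for every $N\ge2$. Thus the factor $1/\sqrt2$ is valid in the two norms used in \cite{AAK}, although it fails in the norm of \cite{KPS}.

We finish with real perturbations, which are natural in Example~\ref{ex:visco}. For a single matrix they reduce the condition number by at most the factor $1/\sqrt2$ \cite{BK}, and the set of first-order eigenvalue displacements is described in \cite{Kar}. For $N$ coefficients the result is as follows.

\begin{theorem}\label{thm:realpert}
Let $G(z)$ be an RMF \eqref{G} with real coefficient matrices, let $\bS=(\R^{n,n})^N$, and let $(\lambda,x,y)$ satisfy \eqref{ass}. Put $t_0=|x^Tx|\,|y^Ty|$ and $c_0=\sqrt{(1-|x^Tx|^2)(1-|y^Ty|^2)}$. Then
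\[
\kappa^\bS(\lambda,G)=\frac1\beta\max_\phi\sum_l|\mu_l|\sqrt{\frac{1+c_0+t_0\cos2(\arg\mu_l-\phi)}{2}}\ \ge\ \frac{\kappa(\lambda,G)}{N\sin\frac{\pi}{2N}} .
\]
The bound is attained for all $d,m$ with $N\ge3$. If the coefficients are real symmetric, restricting to real symmetric perturbations gives the same condition number.
\end{theorem}

\begin{proof}
Scale $x$ and $y$ by unimodular numbers so that $x^Tx\ge0$ and $y^Ty\ge0$. Apply Lemma~\ref{lem:dual} with $\Pi$ the entrywise real part. With $u=\arg\mu_l-\phi$,
\[
K_l(\phi)=\tfrac12|\mu_l|\,[x\ \ \bar x]\diag(e^{iu},e^{-iu})\,[y\ \ \bar y]^* .
\]
As in the proof of Lemma~\ref{lem:sv}, its singular values satisfy
\[
\sigma_1\sigma_2=\tfrac14|\mu_l|^2c_0,\qquad\sigma_1^2+\sigma_2^2=\tfrac12|\mu_l|^2(1+t_0\cos2u).
\]
This gives the formula. Theorem~\ref{thm:circle} applies with $\Phi(s)=\big(\frac12(1+c_0-t_0)+t_0s\big)^{1/2}$. By concavity of the square root, $\Phi(s)\ge(1-t_0)/\sqrt2+t_0\sqrt s$. Hence
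\[
\Gamma_N(\Phi)\ge(1-t_0)\gamma_2(1)+t_0\gamma_N(1)\ge\gamma_N(1).
\]
The Hermitian examples of Theorem~\ref{thm:herm}(b) with $t=1$ can be taken real, with $t_0=1$ and $c_0=0$. For them the formula coincides with \eqref{hermexact}, so the bound is attained.

If the coefficients are real symmetric, we may take $y=\bar x$. Then every $K_l(\phi)$ is already symmetric. Composing $\Pi$ with symmetrization therefore leaves the value in Lemma~\ref{lem:dual} unchanged.
\end{proof}

\section{Conclusion}

For simple finite eigenvalues that are not poles of the weights, we have obtained the exact structured condition number for every structure in Table~\ref{tab}. This includes the six structures for which \cite{KPS} gives only estimates. In the norm of \cite{KPS}, the ratio to the unstructured condition number is at least $\gamma_{d+m+1}(t)$ for the Hermitian and related structures, and at least $\gamma_{m+1}(t)$ for the $*$-palindromic structure. These constants are best possible outside the endpoint cases $(N,t)=(2,1)$ and $(m,t)=(1,1)$, respectively, and their infimum is $2/\pi$.

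Formula \eqref{exactM} holds for all unitarily invariant norms, but we have not determined the best lower bounds for norms beyond those treated above. Perturbations of the weights $w_j$ also remain to be studied.

\end{document}
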